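\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ul}{\underline}
\newcommand{\EE}{\mathbb E}
\newcommand{\Eex}{E_{\rm ex}}
\newcommand{\Er}{E_{\rm r}}
\newcommand{\Db}{D_{\rm b}}

\begin{document}
\title{An Expurgated Error Exponent for Correlated Sources over the Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper derives an expurgated error exponent for the transmission of two correlated discrete memoryless sources over a discrete memoryless multiple-access channel. Both codebooks are expurgated at once, and no source message is discarded. For all sources and channels, the exponent is at least as large as the multi-class random-coding exponents, with or without cost constraints. It is strictly larger for every channel whose output depends on both inputs, provided that the sources are close enough to deterministic. For an explicit channel and family of correlated sources, it equals the reliability function, which the random-coding exponents fail to reach. In that example, the best codes in which the first user has $K$ codeword compositions lose $\Theta(K^{-2})$ in exponent, so no finite number of compositions is optimal.
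\end{abstract}

\section{Introduction}
In point-to-point source-channel coding, the error exponent can improve when the codeword distribution depends on the type of the message \cite{cs80}, and two classes of messages give the whole random-coding gain \cite{tauste}. Message-dependent ensembles for the multiple-access channel (MAC) were studied in \cite{fk} for independent sources and in \cite{r17} for correlated ones. Rezazadeh, Font-Segura, Martinez and Guill\'en i F\`abregas \cite{r19} obtained a dual-domain exponent for correlated sources with two classes per user. They later extended it to any number of classes, with conditional distributions and cost constraints \cite{r21}. To our knowledge, these are the best single-letter exponents available for a general source pair and MAC.

Expurgated exponents are known for point-to-point source-channel coding \cite{cs82,scarlett,moeini}, for source coding with side information \cite{ck81,dabirnia}, and for the MAC with independent uniform messages \cite{nazari}. The possibility of an expurgated bound for independent sources is mentioned in \cite[Remark 7]{fk}. We know of none for correlated sources over a general MAC. The usual argument deletes the bad codewords and relabels the rest. Here every message needs a codeword, and relabelling changes the joint types that the message forms with the other user's messages.

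In this paper, we give each message a list of candidate codewords and show that every list contains an acceptable one. The resulting exponent (Theorem~\ref{th:main}) is never below those of \cite{fk,r19,r21}, and we give a dual-domain bound for it (Proposition~\ref{pr:dual}). The improvement is strict for nearly deterministic sources over any channel on which both inputs matter (Proposition~\ref{pr:strict}). In the example of Section~\ref{sec:ex}, the exponent is optimal and no finite number of compositions attains it (Proposition~\ref{pr:ex}). We do not claim optimality in general. Nor do we make a general comparison with structured codes \cite{haim} or multi-letter schemes \cite{dueck}.

\subsection{System Model, Definitions and Notations}
Alphabets are finite, logarithms are natural, and $[a]^+=\max\{0,a\}$. As in \cite{r19}, an underline denotes a pair, such as $\ul u=(u_1,u_2)$. The sources are memoryless with joint distribution $P(\ul u)$ and positive marginals $P_1,P_2$. The channel is memoryless with transition probability $W(y|\ul x)$.

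User $\nu=1,2$ maps $\bm u_\nu\in\mathcal U_\nu^n$ to $\bm x_\nu(\bm u_\nu)\in\mathcal X_\nu^n$. The decoder estimates both messages, and $\epsilon_n$ is the probability that it fails. An exponent $E$ is achievable if some sequence of codes satisfies $\liminf_n-\frac1n\log\epsilon_n\ge E$. The reliability function $E^\star(P,W)$ is the supremum of the achievable exponents.

We fix maps $f_\nu:\mathcal U_\nu\to\mathcal U_0$ such that $U_0=f_1(U_1)=f_2(U_2)$ almost surely; constant maps are always allowed. We also fix an auxiliary alphabet $\mathcal X_0$. The common message $\bm u_0$ will select a sequence $\bm x_0(\bm u_0)$ known to both users, as in \cite{ces}. If $U_0$ is constant, $\bm x_0$ is a time-sharing sequence.

We regard $0,1,2$ as \emph{nodes}, where $0$ is the parent of $1$ and $2$, and write $\Omega=\{0,1,2\}$. The error types are $\tau=\{1\},\{2\},\{1,2\}$ and $\Omega$, the last being omitted when the maps $f_\nu$ are constant. We put $\tau^c=\Omega\setminus\tau$. A node $v$ carries a pair $S_v=(U_v,X_v)$. For a set $B$ of nodes, $S_B=(S_v)_{v\in B}$ and
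\begin{equation}
c_v=H(X_v|U_v,X_{p(v)}),\qquad c(B)=\sum_{v\in B}c_v,\qquad g(B)=H(S_B)-c(B).
\end{equation}
Here $p(v)$ is the parent of $v$, and $X_{p(v)}$ is dropped if there is none. The Bhattacharyya distance is
\[
d(\ul x,\ul x')=-\log\sum_y\sqrt{W(y|\ul x)W(y|\ul x')}.
\]
We use the standard estimates for types \cite{ckbook} and Gibbs' inequality: for $F\ge0$,
\begin{equation}\label{gibbs}
H(Z|Z')+\EE\log F(Z,Z')\le\EE\log\sum_zF(z,Z').
\end{equation}

\section{Joint Source-Channel Expurgated Coding}
We begin with the random-coding benchmark. A \emph{profile} $Q$ assigns to each $\nu\in\Omega$ and each distribution $\pi$ on $\mathcal U_\nu$ a kernel $Q_\nu[\pi](x_\nu|u_\nu,x_{p(\nu)})$. The dependence on $\pi$ is arbitrary, so each source type may form its own class. Let $\mathcal V^\circ(Q)$ be the set of distributions $V$ of $(S_\Omega,Y)$ such that
\begin{itemize}
\item $U_0=f_1(U_1)$ and $P(\ul U)W(Y|\ul X)>0$ almost surely;
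\item for each $\nu\in\Omega$, the law of $X_\nu$ given $(U_\nu,X_{p(\nu)})$ is $Q_\nu[V_{U_\nu}]$.
\end{itemize}
Let $\mathcal V(Q)$ be its closure, and define
\begin{align}
\ell(V)&=\EE\log\big(P(\ul U)W(Y|\ul X)\big),\\
A(V)&=-\ell(V)-H(Y|S_\Omega)-g(\Omega),\\
\Delta_\tau(V)&=c(\tau)-H(S_\tau|S_{\tau^c},Y).
\end{align}
On $\mathcal V^\circ(Q)$ we have $A(V)=D(V\|PQ_0Q_1Q_2W)$. The benchmark is
\begin{equation}\label{Er}
E_{{\rm r},\tau}(Q)=\min_{V\in\mathcal V(Q)}A(V)+[\Delta_\tau(V)]^+,\qquad \Er(Q)=\min_\tau E_{{\rm r},\tau}(Q).
\end{equation}
We write $\Er(P,W)$ for its supremum over $f_1,f_2,\mathcal X_0$ and $Q$. This is a variant of the primal exponent of \cite{r17}, with fixed conditional compositions and a superposition layer, and we do not claim it as new. We show below that it is at least as large as the exponents of \cite{fk,r19,r21}.

\subsection{Packing of the Source Messages}
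An error of type $\tau$ involves the transmitted messages and a competitor. We add a new node $\nu'$ for each $\nu\in\tau$, and put $\nu'=\nu$ for $\nu\notin\tau$. The parent of $1'$ and $2'$ is $0'$. Let $\tau'$ be the set of new nodes and $J_\tau=\Omega\cup\tau'$. Both $\nu$ and $\nu'$ are said to have \emph{level} $\nu$, and they use the same alphabets.

A set of nodes is \emph{closed} if it contains the parents of its members. A node $v$ of a closed set $J$ is a \emph{leaf} if $J\setminus\{v\}$ is closed. For such a pair, let
\begin{equation}\label{sigma}
\sigma_{J,v}=g(J)-\min_B\big\{g(B)+H(U_v|S_B)\big\},
\end{equation}
where $B$ ranges over the closed subsets of $J\setminus\{v\}$ that contain $p(v)$, if it exists. A distribution of $S_{J_\tau}$ is \emph{admissible} if $\sigma_{J,v}\ge0$ for every closed $J\subseteq J_\tau$ and every leaf $v$ of $J$.

Roughly speaking, $\sigma_{J,v}<0$ means that a fresh codeword at node $v$ is unlikely to complete the given joint type, however the other messages are chosen. For instance, suppose that $S_0$ is constant and $X_1$ is independent of $U_1$. Then $J=\{0,1,1'\}$ and $v=1$ give $I(X_1;X_{1'})\le H(U_{1'}|U_1)$. This is the constraint of \cite{ck81}, with a conditional entropy in place of the rate.

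A \emph{configuration} of type $\tau$ assigns a message $\bm u_v$ to each $v\in J_\tau$. It must satisfy $\bm u_{\nu'}\ne\bm u_\nu$ for $\nu\in\tau$, and the message at a parent must be the letterwise image under $f_\nu$ of the message at each child of level $\nu$. Its joint type is that of these messages and their codewords. For a distribution $V$ of $(S_{J_\tau},Y)$, let
\begin{equation}
\Delta'_\tau(V)=c(\tau')-H(S_{\tau'}|S_\Omega,Y).
\end{equation}

\begin{lemma}\label{le:pack}
Let $Q$ be a profile and $\delta=n^{-1/4}$. For all large $n$ there are maps $\bm x_\nu(\bm u_\nu)$, $\nu\in\Omega$, defined on all messages, with the following properties.
\begin{enumerate}
\item[(i)] The joint type of each message $\bm u_\nu$, its parent's codeword and its own codeword is within $O(1/n)$ of the joint type of the first two multiplied by $Q_\nu[\pi]$, where $\pi$ is the type of $\bm u_\nu$.
\item[(ii)] The joint type of every configuration satisfies $\sigma_{J,v}\ge-3\delta$ for all closed $J$ and all leaves $v$ of $J$.
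\item[(iii)] For every $\tau$ and every joint type $V$ of $(S_{J_\tau},Y)$, let $M_V$ count the triples $(\bm u_1,\bm u_2,\bm y)$ for which $(\bm u_1,\bm u_2)$ extends to a configuration having joint type $V$ with $\bm y$. Then
\[
M_V\le\exp n\big\{g(\Omega)+H(Y|S_\Omega)-[\Delta'_\tau(V)]^++\delta\big\}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:pack}.
\end{IEEEproof}

Drawing spare codewords goes back to Gallager's expurgation, and is used for source messages in \cite{scarlett}. To control all the lists at once, we adapt the high-moment method for subgraph counts of Janson, Oleszkiewicz and Ruci\'nski \cite{jor}.

\subsection{Error Exponent Analysis}
For a distribution $V$ of $(S_{J_\tau},Y)$, let $\bar V$ and $\bar V'$ be the laws of $(S_0,S_1,S_2,Y)$ and $(S_{0'},S_{1'},S_{2'},Y)$. Let $\mathcal S_\tau(Q)$ be the set of admissible $V$ such that $\bar V,\bar V'\in\mathcal V(Q)$ and $\ell(\bar V')\ge\ell(\bar V)$. With $\min\emptyset=\infty$, define
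\begin{equation}\label{Eex}
E_{{\rm ex},\tau}(Q)=\min_{V\in\mathcal S_\tau(Q)}A(\bar V)+[\Delta'_\tau(V)]^+,\qquad \Eex(Q)=\min_\tau E_{{\rm ex},\tau}(Q).
\end{equation}
We write $\Eex(P,W)$ for the supremum over $f_1,f_2,\mathcal X_0$ and $Q$.

\begin{theorem}\label{th:main}
For every $P$, $W$ and profile $Q$, the exponent $\Eex(Q)$ is achievable, and $E_{{\rm ex},\tau}(Q)\ge E_{{\rm r},\tau}(Q)$ for every $\tau$. Consequently,
\[
E^\star(P,W)\ge\Eex(P,W)\ge\Er(P,W).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:main}.
\end{IEEEproof}

We now pass to the dual domain. Let $\mathcal U_0$ and $\mathcal X_0$ be singletons, so that node $0$ can be ignored, and put $N=J_\tau\setminus\{0\}$. Partition the distributions on $\mathcal U_\nu$ into finitely many classes $\mathcal A_{\nu,i}$, and let the profile equal $Q_{\nu,i}(x|u)$ on $\mathcal A_{\nu,i}$. A \emph{tilt} for this class is a real function $a(u,x)$ such that
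\[
\sum_{u,x}\pi(u)Q_{\nu,i}(x|u)a(u,x)\ge0\qquad\text{for all }\pi\in\mathcal A_{\nu,i}.
\]
Give each node $w\in N$ a class $i_w$ and a tilt $a_w$ for that class. Let $Q_B$ be the product of the kernels of the nodes in $B$. For $v\in J\subseteq N$, define
\begin{align}
G_\tau&=-\log\sum_{s_{\tau^c},y}Q_{\tau^c}\Big(\sum_{s_\tau}Q_\tau\big(P(\ul u)W(y|\ul x)e^{a_1+a_2}\big)^{\frac1{1+\rho}}\Big)^{1+\rho},\label{G}\\
Z_J(s_J)&=\sum_{s_{N\setminus J}}Q_{N\setminus J}\sqrt{P(\ul u)P(\ul u')}\;e^{-d(\ul x,\ul x')+\sum_{w\in N}a_w},\\
G^{\rm x}_{\tau,J,v}&=-\log\sum_{u_v}\Big(\sum_{x_v,\,s_{J\setminus\{v\}}}Q_J\,Z_J(s_J)^{\frac1\rho}\Big)^{\rho},
\end{align}
where $\ul u'=(u_{1'},u_{2'})$ and $\ul x'=(x_{1'},x_{2'})$. Optimizing the parameters gives
\[
F_\tau=\min_{i_1,i_2}\ \sup_{\rho\in[0,1],\,a}G_\tau,\qquad
F^{\rm x}_\tau=\min_{(i_w)_{w\in N}}\ \max_{\emptyset\ne J\subseteq N}\ \min_{v\in J}\ \sup_{\rho\ge1,\,a}G^{\rm x}_{\tau,J,v}.
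\]

\begin{proposition}\label{pr:dual}
For such a profile, $E_{{\rm r},\tau}(Q)\ge F_\tau$ and
\begin{equation}\label{dual}
\Eex(Q)\ge\min_\tau\max\{F_\tau,F^{\rm x}_\tau\}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{ap:dual}.
\end{IEEEproof}

The two-class exponent of \cite{r19} is at most $\min_\tau F_\tau$. Its kernels ignore the source letter, and $\pi$ belongs to class $1$ if $\sum_u\pi(u)\log P_\nu(u)\ge\log\gamma_\nu$ and to class $2$ otherwise. For $\lambda_\nu\ge0$, the function
\[
a_\nu(u)=-(-1)^{i_\nu}\lambda_\nu\log\big(P_\nu(u)/\gamma_\nu\big)
\]
is a tilt. With this choice, \eqref{G} factors into $E_0(\rho,Q_\tau,WQ_{\tau^c})$ minus the function whose minimum over $\lambda_1,\lambda_2$ is the source function of \cite[Proposition 1]{r19}. The two-user exponents of \cite{r21} also have the form \eqref{G}. Their tilts are sums of threshold terms of this kind and of cost functions with zero conditional mean.

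The comparison with \cite{fk} is made in the primal domain. Let $U_0$ be constant and let the kernels ignore the source letter. Convexity of the divergence and subadditivity of entropy give, on $\mathcal V^\circ(Q)$,
\begin{align*}
A(V)&\ge D(V_{\ul U}\|P)+D(V_{X_0\ul XY}\|Q_0Q_1Q_2W),\\
\Delta_\tau(V)&\ge\sum_{\nu\in\tau}H(X_\nu|X_0)-H(X_\tau|X_{\tau^c},Y)-\sum_{\nu\in\tau}H(U_\nu).
\end{align*}
For independent sources and $Q_\nu[\pi]$ a function of $H(\pi)$, these bounds show that $\Er(Q)$ is at least the exponent of \cite[Theorem 2]{fk}.

Next, we show that the gain over $\Er(P,W)$ can be strict on every nondegenerate channel. Let $X_1,X_2$ be conditionally independent given a finite variable $X_0$. For $\tau\in\{\{1\},\{2\},\{1,2\}\}$, form $\ul X^\tau$ from $\ul X$ by redrawing the inputs in $\tau$ independently given $X_0$. Put
\[
\bar d=\sup\min_\tau\EE\,d(\ul X,\ul X^\tau)\in[0,\infty],\qquad m=|\mathcal X_1||\mathcal X_2|,
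\]
where the supremum is over all such triples $(X_0,X_1,X_2)$. Uniform inputs show that $\bar d>0$ whenever each user can change the output distribution for some input of the other.

\begin{proposition}\label{pr:strict}
Fix the source alphabets and a channel with $\bar d>0$. As $\max_{\ul u}P(\ul u)\to1$,
\[
\liminf\Eex(P,W)\ge\bar d,\qquad\limsup\Er(P,W)\le\log m.
\]
If $\bar d<\infty$, then also $\limsup\Er(P,W)\le(1-\theta/2)\bar d$, where $\theta=\min\{1,\bar d/(2m)\}$. In either case, $\Eex(P,W)>\Er(P,W)$ for all sources whose largest probability is close enough to one.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{ap:strict}.
\end{IEEEproof}

For two parallel binary symmetric channels, $m=4$ and $\bar d$ grows without bound as the noise vanishes. The ratio $\Eex/\Er$ is therefore unbounded, even for binary inputs.

\section{Numerical Example}\label{sec:ex}
We present a case in which the new exponent is optimal. Let $U_1\in\{0,1\}$ with $P_1(1)=p_0\in(0,1/2)$, and let $U_2$ be uniform on $\{0,1,2\}\setminus\{U_1\}$. The inputs are $X_1\in\{0,1,2\}$ and $X_2\in\{1,\dots,64\}$, and the output is $Y=(X_1,Y_2)$. If $X_1=0$, then $Y_2$ equals $X_2$ with probability $7/8$ and is erased otherwise. If $X_1\ne0$, then $Y_2$ is erased. Each nonzero symbol of user $1$ thus costs user $2$ one channel use.

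Let $h$ and $\Db$ be the binary entropy and divergence. The largest entropy of $X_1$ subject to $\Pr[X_1\ne0]=q$ is $r(q)=h(q)+q\log2$, which increases on $[0,2/3]$. Let $\psi(p)\in[0,2/3]$ solve $r(\psi(p))=h(p)$. Define
\[
\varphi(q)=(1-q)\,\Db\Big(\frac1{6(1-q)}\Big\|\frac78\Big)\quad\text{for }0\le q\le\frac{17}{21},
\]
and $\varphi(q)=0$ for larger $q$. Finally, let $\Phi(p)=\Db(p\|p_0)+\varphi(\psi(p))$.

We say that a sequence of codes has $K$ \emph{compositions} if, for each $n$, the types of all codewords of user $1$ lie within $o(1)$ of a set of $K$ distributions. The codebooks and the decoder are otherwise arbitrary. Let $E_K$ be the supremum of the exponents achieved by such codes.

\begin{proposition}\label{pr:ex}
For this channel and every $p_0\in(0,1/2)$, the following hold.
\begin{enumerate}
\item[(a)] $E^\star(P,W)=\Eex(P,W)=\min_{p\in[0,1]}\Phi(p)$.
\item[(b)] $\Er(P,W)\le\varphi(1/4)<E^\star(P,W)$.
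\item[(c)] There are constants $b_1,b_2>0$, depending on $p_0$, such that for all $K\ge1$,
\[
b_1K^{-2}\le E^\star(P,W)-E_K\le b_2K^{-2}.
\]
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{ap:ex}.
\end{IEEEproof}

For $p_0=0.1$, the minimum of $\Phi$ is near $p=0.225$, and $E^\star\approx1.08$. By part (b), the exponents of \cite{r19,r21} are at most $\varphi(1/4)<0.84$, whatever classes, distributions and costs are used. Here admissibility forces user $1$ to use distinct codewords, and it can do so with fewer nonzero symbols than the random-coding bound requires.

Part (c) contrasts with the point-to-point results \cite{tauste,moeini}, where two classes attain Csisz\'ar's type-dependent exponents. With $K=1$, it also shows that no source code followed by a constant-composition channel code, such as those of \cite{nazari}, is optimal here. Note that (c) counts compositions. A kernel that depends on the source letter can generate many compositions from one class.

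\appendices
\section{Proof of Lemma \ref{le:pack}}\label{ap:pack}
In this appendix, $C$ denotes constants that depend only on the alphabets, and $L=\lceil\sqrt n\rceil$.

\emph{The ensemble.} For each $\bm u_0$, create a \emph{group} of $L$ \emph{slots} of level $0$ with message $\bm u_0$. For $\nu=1,2$, each $\bm u_\nu$, and each level-$0$ slot with message $f_\nu(\bm u_\nu)$, create a group of $L$ slots of level $\nu$. These have message $\bm u_\nu$ and have that level-$0$ slot as their parent. There are $e^{O(n)}$ groups.

Each slot receives a codeword that is uniform on a conditional type class, given its message and its parent's codeword. The conditional type is obtained by rounding the kernel of the profile, so (i) holds. The level-$0$ codewords are independent, and the others are independent given them.

A \emph{placement} of a closed set $J\subseteq J_\tau$ maps its nodes to slots. It preserves levels and parents, and gives different messages to distinct nodes of the same level. In particular, it is injective.

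We shall use the following estimate. Let $\Sigma$ be a set of slots that contains the parents of its members, and fix a placement into $\Sigma$ of a closed set $B\subseteq J$. Let $\bm z$ be a tuple of sequences determined by the codewords in $\Sigma$, which includes the messages and codewords at $B$. Count the extensions of the placement to $J$ that send $J\setminus B$ outside $\Sigma$ and have a prescribed joint type with $\bm z$. Given the codewords in $\Sigma$, the expected count is at most
\begin{equation}\label{ext}
n^C\exp n\big\{H(S_{J\setminus B}|Z)-c(J\setminus B)\big\}.
\end{equation}
Indeed, at most $e^{nH(S_{J\setminus B}|Z)}$ tuples of messages and codewords have the prescribed joint type with $\bm z$. For each tuple there are at most $L^{12}$ choices of slots. Reveal these slots with parents first. The slot at node $w$ then carries the required codeword with conditional probability at most $n^Ce^{-nc_w}$.

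\emph{Property (iii).} Count the pairs, formed by a placement of $\Omega$ and a sequence $\bm y$, that extend to a placement of $J_\tau$ with joint type $V$. By \eqref{ext} with $\Sigma=\emptyset$, the expected number of pairs of joint type $\bar V$ is at most $n^Ce^{n(g(\Omega)+H(Y|S_\Omega))}$. Now let $\Sigma$ consist of the three slots of such a pair, and include $\bm y$ in $\bm z$. By \eqref{ext}, the pair extends with conditional probability at most $\min\{1,n^Ce^{-n\Delta'_\tau}\}$.

The number of types is polynomial. By Markov's inequality, with probability tending to one, all these counts obey the bound in (iii). Property (iii) then holds for every code selected from the slots.

\emph{Property (ii).} Call $(\tau,J,v,V)$ \emph{forbidden} if $V$ is a joint type of $S_J$, $v$ is a leaf of $J$, and $\sigma_{J,v}<-3\delta$. Call a slot \emph{bad} if, for some forbidden quadruple, a placement of $J$ with joint type $V$ sends $v$ to that slot.

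Fix a forbidden quadruple, write $J^-=J\setminus\{v\}$, and fix a group $\mathcal G$ of the level of $v$, with message $\bm u$. Consider the placements of $J^-$ that become placements of $J$ when $v$ is sent into $\mathcal G$. They use neither the slots of $\mathcal G$ nor their children. Let $T$ count those whose joint type with $\bm u$ is $V_{S_{J^-}U_v}$. With $B$ ranging as in \eqref{sigma}, put
\[
\mu=\max_B\big\{H(S_{J^-\setminus B}|S_B,U_v)-c(J^-\setminus B)\big\}.
\]
The chain rule gives
\begin{equation}\label{chain}
\mu+H(X_v|U_v,S_{J^-})-c_v=\sigma_{J,v}.
\end{equation}

Expand $T^L$ as a sum, over $L$-tuples of placements, of products of indicators. Fix the first $j<L$ placements. Let $\Sigma$ consist of their slots and of the parent of $\mathcal G$, if any. This set contains the parents of its members, and $|\Sigma|\le6L$. The nodes that the next placement sends into $\Sigma$ form one of the sets $B$ in \eqref{sigma}. There are at most $(6L+1)^5$ choices of $B$ and of its placement.

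Apply \eqref{ext} to $J^-$, with $\bm z$ formed by $\bm u$ and the sequences at $B$. Given the codewords in $\Sigma$, the sum of the indicators over the next placement has mean at most $n^Ce^{n\mu}\le e^{n(\mu+\delta)}$. By induction on $j$, we get $\EE T^L\le e^{nL(\mu+\delta)}$. Hence
\begin{equation}\label{tail}
\Pr\big[T>e^{n(\mu+2\delta)}\big]\le e^{-nL\delta}.
\end{equation}

Now condition on all codewords except those of $\mathcal G$ and its children. This determines $T$ for every forbidden quadruple. The $L$ codewords of $\mathcal G$ remain independent with their original law, and whether a slot of $\mathcal G$ is bad depends only on its own codeword.

For each placement counted by $T$, at most $e^{nH(X_v|U_v,S_{J^-})}$ codewords complete the type $V$. Each has probability at most $n^Ce^{-nc_v}$. Suppose that none of the events in \eqref{tail} occurs for $\mathcal G$. By \eqref{chain} and a union bound over the forbidden quadruples, each slot is then bad with conditional probability at most $n^Ce^{-n\delta}\le e^{-n\delta/2}$.

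Therefore all slots of $\mathcal G$ are bad with probability at most $n^Ce^{-nL\delta}+e^{-nL\delta/2}$. Since $nL\delta\ge n^{5/4}$, with probability tending to one every group has a slot that is not bad.

Fix a realization with this property and with the counts required for (iii). For each $\bm u_0$, select a slot that is not bad. For each $\bm u_\nu$, select a slot that is not bad from its group under the slot selected for $f_\nu(\bm u_\nu)$. Every configuration of this code, restricted to a closed set, is a placement that uses no bad slot. This proves (ii).

\section{Proof of Theorem \ref{th:main}}\label{ap:main}
We use the code of Lemma~\ref{le:pack} with maximum a posteriori decoding. If an error occurs, another pair of messages has a posterior probability at least as large as that of the transmitted pair. The two pairs form a configuration. Its joint type $V$ with $\bm y$ satisfies $\ell(\bar V')\ge\ell(\bar V)>-\infty$.

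Each triple counted by $M_V$ has probability $e^{n\ell(\bar V)}$. By (iii), whenever $\epsilon_n>0$, some such type $V_n$, for some $\tau_n$, satisfies
\[
-\tfrac1n\log\epsilon_n\ge A(\bar V_n)+[\Delta'_{\tau_n}(V_n)]^+-o(1).
\]
Suppose that the limit inferior of the left side is finite, since otherwise there is nothing to prove. Take a subsequence that attains it, along which $\tau_n=\tau$ and $V_n\to V$. All the functionals involved are continuous on the distributions supported where $PW>0$. Hence $\ell(\bar V')\ge\ell(\bar V)$, and $V$ is admissible by (ii).

It remains to check that $\bar V,\bar V'\in\mathcal V(Q)$. Start from $\bar V_n$ or $\bar V'_n$ and keep the source variables. Modify $X_0$ by a maximal coupling given $U_0$, so that it has exactly the kernel prescribed by $Q$. Do the same for $X_\nu$ given $(U_\nu,X_0)$, for $\nu=1,2$. Redraw $Y$ from $W$ whenever an input has changed. The result lies in $\mathcal V^\circ(Q)$, and by (i) a change occurs with probability $O(1/n)$. Thus $V\in\mathcal S_\tau(Q)$, and $\Eex(Q)$ is achievable.

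For the comparison, we use the exchange argument of \cite[Appendix F]{r19}. Let $V\in\mathcal S_\tau(Q)$. Conditioning reduces entropy, so $\Delta'_\tau(V)\ge\Delta_\tau(\bar V')$. The objective in \eqref{Eex} is thus at least $A(\bar V)+[\Delta_\tau(\bar V')]^+$. If $\Delta_\tau(\bar V')\ge\Delta_\tau(\bar V)$, this is at least the objective in \eqref{Er} at $\bar V$. Otherwise, note that
\[
A-\Delta_\tau=-\ell-H(S_{\tau^c},Y)+c(\tau^c),
\]
and that the last two terms agree for $\bar V$ and $\bar V'$. Since $\ell(\bar V')\ge\ell(\bar V)$, we obtain $A(\bar V)\ge A(\bar V')$. The objective is then at least that of \eqref{Er} at $\bar V'$.

\section{Proof of Proposition \ref{pr:dual}}\label{ap:dual}
There are finitely many classes, so for $V\in\mathcal V(Q)$ each node $w$ has the kernel of some class $i_w$. Moreover, $c_w=-\EE\log Q_w$, and $\EE a_w\ge0$ for every tilt of that class. For $\rho\in[0,1]$,
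\begin{align*}
A+[\Delta_\tau]^+&\ge A+\rho\Delta_\tau-\EE[a_1+a_2]\\
&=-H(S_{\tau^c},Y)-\EE\log Q_{\tau^c}\\
&\quad-(1+\rho)\Big(H(S_\tau|S_{\tau^c},Y)+\EE\log\big(Q_\tau(PWe^{a_1+a_2})^{\frac1{1+\rho}}\big)\Big).
\end{align*}
Two applications of \eqref{gibbs} bound this below by $G_\tau$. Hence $E_{{\rm r},\tau}(Q)\ge F_\tau$.

Next, for any profile and any $V\in\mathcal S_\tau(Q)$, we have $A(\bar V)+\Delta'_\tau(V)=-\ell(\bar V)-H(Y|S_{J_\tau})-g(J_\tau)$. Using $\ell(\bar V)\le\frac12(\ell(\bar V)+\ell(\bar V'))$ and \eqref{gibbs}, we find
\begin{equation}\label{bhat}
A(\bar V)+[\Delta'_\tau(V)]^+\ge-\EE\log\sqrt{P(\ul U)P(\ul U')}+\EE\,d(\ul X,\ul X')-g(J_\tau).
\end{equation}

Return to the case of constant $S_0$. Every nonempty $J\subseteq N$ satisfies $g(J)\ge\min_{v\in J}H(U_v)$. To see this, pick any $v\in J$. Admissibility gives $B\subseteq J\setminus\{v\}$ with $g(J)\ge g(B)+H(U_v|S_B)$. The claim follows at once if $B$ is empty, and by induction otherwise.

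Choose $v\in J$ with $g(J)\ge H(U_v)$. Subtract $\sum_w\EE a_w\ge0$ from the right side of \eqref{bhat}, and apply \eqref{gibbs} to $S_{N\setminus J}$ given $S_J$. For $\rho\ge1$, the right side is then at least
\begin{align*}
-\EE\log Z_J-g(J)&\ge-\EE\log Z_J-H(U_v)-\rho\big(g(J)-H(U_v)\big)\\
&=-H(U_v)-\rho\Big(H(S_J|U_v)+\EE\log\big(Q_JZ_J^{1/\rho}\big)\Big)\ge G^{\rm x}_{\tau,J,v},
\end{align*}
again by \eqref{gibbs}. So $E_{{\rm ex},\tau}(Q)\ge F^{\rm x}_\tau$, and Theorem~\ref{th:main} gives \eqref{dual}.

\section{Proof of Proposition \ref{pr:strict}}\label{ap:strict}
\emph{Lower bound on $\Eex$.} Fix a triple as in the definition of $\bar d$. Take constant maps $f_\nu$, and use the laws of $X_0$ and of $X_\nu$ given $X_0$ as the kernels for all types and letters. Let $V\in\mathcal S_\tau(Q)$, and let $\Lambda$ be the divergence of its marginal on $(X_0,\ul X,\ul X')$ from the law of $(X_0,\ul X,\ul X^\tau)$. Then
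\[
0\le g(J_\tau)\le H(\ul U)+H(\ul U')-\Lambda.
\]
The first inequality follows from admissibility by induction on the closed set, and the second from subadditivity of entropy. For $\rho\ge1$, use $-g(J_\tau)\ge-\rho g(J_\tau)$ in \eqref{bhat}. Applying \eqref{gibbs} separately to the inputs, to $\ul U$ and to $\ul U'$ gives
\[
E_{{\rm ex},\tau}(Q)\ge-\rho\log\EE\,e^{-d(\ul X,\ul X^\tau)/\rho}-2\rho\log\sum_{\ul u}P(\ul u)^{\frac1{2\rho}}.
\]
The last term vanishes as $P_{\max}=\max_{\ul u}P(\ul u)\to1$. The first term tends to $\EE\,d(\ul X,\ul X^\tau)$ as $\rho\to\infty$. Taking the supremum over the triples proves the first claim.

\emph{Upper bound on $\Er$.} Fix any $f_1,f_2,\mathcal X_0$ and $Q$. Let $\ul U$ be constant and equal to the most likely pair. Draw $X_0$ from its kernel, and then draw $X_1,X_2$ independently from theirs. Choose $\tau\subseteq\{1,2\}$ with $\EE\,d(\ul X,\ul X^\tau)\le\bar d$.

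Let $\ul X'=\ul X$ with probability $\theta$ and $\ul X'=\ul X^\tau$ otherwise. Here $\theta\in[0,1]$, and $\theta=1$ if $\bar d=\infty$. Draw $Y$ with probability proportional to $\sqrt{W(y|\ul X)W(y|\ul X')}$. The joint law is invariant under the exchange of $\ul X$ and $\ul X'$, and the law of $(S_\Omega,Y)$ belongs to $\mathcal V^\circ(Q)$. With $Z=X_{\tau^c}$,
\[
0\le\Delta_\tau=I(X'_\tau;Y|Z)\le I(X'_\tau;X_\tau|Z)+H(Y|Z,X_\tau)-H(Y|Z,X_\tau,X'_\tau).
\]
Also $A=-\log P_{\max}-\EE\log W(Y|\ul X)-H(Y|Z,X_\tau)$. By symmetry and the choice of $Y$,
\[
-\EE\log W(Y|\ul X)-H(Y|Z,X_\tau,X'_\tau)=\EE\,d(\ul X,\ul X').
\]
Adding these relations, we obtain
\[
\Er(Q)\le-\log P_{\max}+\EE\,d(\ul X,\ul X')+I(X'_\tau;X_\tau|Z).
\]
For $\theta=1$, the last two terms sum to at most $\log m$. If $\bar d<\infty$, the distance term is at most $(1-\theta)\bar d$. The mutual information is at most the corresponding $\chi^2$-divergence, which is at most $(m-1)\theta^2$. The stated choice of $\theta$ gives $m\theta^2\le\theta\bar d/2$. These bounds do not depend on the profile, and the proof is complete.

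\section{Proof of Proposition \ref{pr:ex}}\label{ap:ex}
\emph{Properties of $\Phi$.} Direct evaluation gives
\begin{equation}\label{num}
\log2<r(1/4)=0.735\ldots<\varphi(1/4)=0.837\ldots,
\end{equation}
so $\max_p\psi(p)<1/4$. On $[0,17/21]$ we have $\varphi'(q)=-\log\big(8-\frac4{3(1-q)}\big)$. Thus $\varphi$ is convex, nonincreasing and $2$-Lipschitz on $[0,1]$, and $\varphi'\le-1$ on $[0,1/2]$.

We claim that $\psi$ is concave. Put $q=\psi(p)$ and differentiate $r(\psi(p))=h(p)$ twice. This shows that $\psi''(p)\le0$ if and only if
\[
p(1-p)h'(p)^2\le q(1-q)r'(q)^2.
\]
By symmetry, assume $p\le1/2$. Then $q\le p$, and so
\begin{gather*}
qr'(q)=r(q)+\log(1-q)\ge h(p)+\log(1-p)=ph'(p)\ge0,\\
(1-q)r'(q)=(1-q)\log\tfrac{2(1-q)}q\ge(1-p)h'(p)\ge0.
\end{gather*}
Multiplying the two inequalities proves the claim.

It follows that $\varphi\circ\psi$ is convex and $\Phi''\ge4$. Since $\Phi'(p_0)<0<\Phi'(1/2)$, the minimizer $p^*$ lies in $(p_0,1/2)$, and $\psi'(p^*)>0$. With $\Phi^*=\Phi(p^*)$, we have $\Phi(p)\ge\Phi^*+2(p-p^*)^2$.

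\emph{Achievability.} Let $\eta>0$, and let $q(\cdot)$ be any function with $\psi(p)+\eta\le q(p)\le2/3$. Take $S_0$ constant and $Q_2$ uniform. For the type with a fraction $p$ of ones, let $Q_1=(1-q(p),q(p)/2,q(p)/2)$, whatever the source letter. We show that
\begin{equation}\label{ach}
\Eex(Q)\ge\inf_p\big\{\Db(p\|p_0)+\varphi(q(p))\big\}.
\end{equation}

Suppose that $1\in\tau$ and $V\in\mathcal S_\tau(Q)$. The output reveals the first input, so $X_{1'}=X_1$. Also, $X_1$ is independent of $U_1$ and of $U_{1'}$, and $H(X_{1'})>H(U_{1'})$. For $J=\{0,1,1'\}$,
\[
g(J)=H(U_{1'})-H(X_{1'})+H(U_1|S_{1'})<H(U_1|S_{1'}).
\]
For $v=1$, the minimum in \eqref{sigma} is at least $H(U_1|S_{1'})$. This contradicts admissibility, so $\mathcal S_\tau(Q)$ is empty.

For $\tau=\{2\}$, we bound $E_{{\rm r},\tau}(Q)$; by continuity it suffices to consider $V\in\mathcal V^\circ(Q)$. Let $p=\Pr[U_1=1]$ and $q=q(p)$, and let $z$ be the probability that $Y_2$ is not erased. We have $H(U_2|U_1)\le\log2$ and $H(X_2|Y)\le(1-z)\log64$. These bounds and data processing give
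\[
A+[\Delta_\tau]^+\ge\Db(p\|p_0)+(1-q)\Db\Big(\frac z{1-q}\Big\|\frac78\Big)+\Big[z-\frac16\Big]^+\log64.
\]
The right side is convex in $z$. The derivative of its middle term at $z=1/6$ is $-\log(7(5-6q))$, which lies in $[-\log64,0]$. The minimum is therefore at $z=1/6$, and \eqref{ach} follows. Taking $q=\psi+\eta$ and $\eta\to0$ gives $\Eex(P,W)\ge\Phi^*$.

\emph{Converse.} Call the fraction of nonzero symbols in a codeword of user $1$ its \emph{weight}. Consider codes with exponent $E$. Suppose that, along a subsequence, all weights lie within $o(1)$ of a closed set $\mathcal K\subseteq[0,1]$ that contains $1$. Put $\kappa(p)=\min\{q\in\mathcal K:q\ge\psi(p)\}$. We show that
\begin{equation}\label{conv}
E\le\Db(p\|p_0)+\max\{\log2,\varphi(\kappa(p))\}\qquad\text{for all }p\in(0,1).
\end{equation}
Let $\mathcal T_n$ be type classes of source $1$ whose types tend to $p$, and fix $\bar q\in(0,\psi(p))$. At most $(n+1)e^{nr(\bar q)}=o(|\mathcal T_n|)$ sequences have weight at most $\bar q$.

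Suppose first that at least half of $\mathcal T_n$ is mapped to such sequences. For every $\bm u_1$, the message $\bm u_2=(2,\dots,2)$ has conditional probability $2^{-n}$. Given this $\bm u_2$, the probabilities of correct decoding of the messages that share one codeword sum to at most one. Hence $\epsilon_n\ge P_1^n(\mathcal T_n)2^{-n}(1/2-o(1))$.

Otherwise, at least half of $\mathcal T_n$ has codewords of weight above $\bar q$. Fix a message $\bm u_1$ whose codeword has weight $q$. Then $\bm U_2$ is uniform on $2^n$ sequences and independent of the erasure pattern. For a pattern with at most $(n-1)/6$ unerased symbols, the output takes at most $2^{n-1}$ values, so the decoder fails with probability at least $1/2$. The number of unerased symbols is binomial with parameters $n(1-q)$ and $7/8$. Such patterns therefore have total probability at least $e^{-n(\varphi(q)+o(1))}$, uniformly in $q$.

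Since $\mathcal K$ is closed and $\varphi$ is continuous and nonincreasing, letting $n\to\infty$ and then $\bar q\uparrow\psi(p)$ gives \eqref{conv}. Now take $\mathcal K=[0,1]$ and $p=p^*$. By \eqref{num}, $\varphi(\psi(p^*))>\log2$, so $E\le\Phi^*$. This proves (a).

\emph{Part (b).} The letter $u_2=2$ occurs with both values of $u_1$, so $U_0$ is constant. Fix any $\mathcal X_0$ and $Q$. Draw $\ul U$ from $P$, then $X_0$, and then $X_1,X_2$ independently from their kernels. Put $q=\Pr[X_1\ne0]$.

If $q\le1/4$, draw $Y$ from $W$. Then $A=0$ and $\Delta_{\{1\}}\le H(X_1)\le r(1/4)<\varphi(1/4)$.

If $q>1/4$, leave $Y_2$ unerased when $X_1=0$ with probability $s=\min\{\frac78,\frac1{6(1-q)}\}$, independently of the other variables. Then $A=\varphi(q)\le\varphi(1/4)$, and
\[
\Delta_{\{2\}}=I(S_2;Y|S_0,S_1)-\log2\le(1-q)s\log64-\log2\le0.
\]
In both cases $\Er(Q)\le\varphi(1/4)$. Finally, $\Phi^*\ge\varphi(\psi(p^*))>\varphi(1/4)$.

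\emph{Part (c).} Here the positive constants $C_1,C_2,C_3$ depend only on $p_0$. Suppose that codes with $K$ compositions achieve $\Phi^*-\lambda$, where $\lambda>0$ is below a small constant depending only on $p_0$. Along a subsequence the $K$ distributions converge, so \eqref{conv} holds with $|\mathcal K|\le K+1$.

Let $|p-p^*|\le\sqrt\lambda$. Since $\varphi(\psi(p^*))>\log2$ and $\lambda$ is small, we have $\Db(p\|p_0)+\log2<\Phi^*-\lambda$. Hence \eqref{conv} gives
\[
\min\{\kappa(p)-\psi(p),\tfrac14\}\le\varphi(\psi(p))-\varphi(\kappa(p))\le\Phi(p)-\Phi^*+\lambda\le C_1\lambda.
\]
The last step uses the smoothness of $\Phi$ at its minimizer. As $\psi'(p^*)>0$, these values $\psi(p)$ fill an interval of length at least $C_2\sqrt\lambda$. Each of them is at most $C_1\lambda$ below a point of $\mathcal K$. Therefore $(K+1)C_1\lambda\ge C_2\sqrt\lambda$, which proves the lower bound in (c).

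For the upper bound, let $t^*=\psi(p^*)$. The function $\psi$ is bounded and is differentiable at $p^*$, so $|\psi(p)-t^*|\le C_3|p-p^*|$ for all $p$. Put $\beta=\min\{1,C_3^{-2}\}$ and take $\lambda\in(0,1/4)$. Divide $[0,1/4]$ into cells as follows.
\begin{itemize}
\item Within distance $\sqrt\lambda$ of $t^*$, the cells have length at most $\beta\lambda$.
\item At distances between $2^j\sqrt\lambda$ and $2^{j+1}\sqrt\lambda$, for $j\ge0$, they have length at most $\beta4^j\lambda$.
\end{itemize}
Summing over $j$ shows that $O(\lambda^{-1/2})$ cells suffice. Let $q(p)$ be $\lambda$ plus the right endpoint of a cell that contains $\psi(p)$. Then
\[
\lambda\le q(p)-\psi(p)\le2\lambda+(p-p^*)^2.
\]
Since $\varphi$ is $2$-Lipschitz and $\Phi(p)\ge\Phi^*+2(p-p^*)^2$, the bound \eqref{ach} gives $\Eex(Q)\ge\Phi^*-4\lambda$. By Lemma~\ref{le:pack}(i), the codes of Theorem~\ref{th:main} for this profile have $O(\lambda^{-1/2})$ compositions. Choosing $\lambda$ of order $K^{-2}$ proves the upper bound for large $K$. The remaining values of $K$ are covered by enlarging $b_2$.

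\end{document}
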